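# Estimating the Rank Correlation of Regression Functions with Several Bumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

How accurately can the rank correlation between two regression functions be estimated? Does the answer depend on their shapes? We consider Gaussian regression on a regular grid. The unknown function has Hölder smoothness $\beta>2$, and its turning points are nondegenerate, with heights different from its two end values. It is compared with a known target that is strictly monotone or, more generally, in general position. The local minimax rate then takes one of four forms. It is $n^{-1/2}$ if no turning height is attained twice, and $(\log n/n)^{1/2}$ if some turning height recurs but no two turning points are level. It is $n^{-\beta/(2\beta+1)}\log n$ if two peaks or two troughs are level, and $n^{-\beta/(2\beta+1)}$ in the remaining case, where a peak is level with a trough. One kernel estimate, tuned to $\beta$ but not to the shape, attains all four rates, and in the first two cases it attains the exact minimax constant. We also give its asymptotic distribution.

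Keywords: rank correlation, nonparametric regression, local minimax risk, turning points, efficiency

## 1 Introduction

Curves are often compared because of their bumps. A growth rate may have one spurt or two, and a year of rainfall may have one wet season or several. Heckman and Zamar (1999, 2000) proposed measuring the similarity in shape of two functions $x$ and $y$ by their rank correlation $\rho(x,y)$. With $x(t)=t$, this measures how nearly $y$ is increasing. They estimated $\rho$ by smoothing the data and ranking the smooth, and they proved consistency for functions without flat parts. They gave no rate of convergence and left the distribution of the estimate open.

Since $\rho$ is an integral, one might expect to estimate it at the rate $n^{-1/2}$. We show that, under the conditions of Section 2, this is impossible for every function with three or more turning points. The best rate is decided by whether the height of a turning point is reached again elsewhere, and how. When two peaks have equal heights, the single number $\rho$ is harder to estimate than the whole curve is in the supremum norm.

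There is related work on rearrangements and level sets. Chernozhukov, Fernández-Val and Galichon (2010) and Chernozhukov, Fernández-Val and Luo (2018) differentiate the distribution function of a curve at its regular values, and the linear term in our Lemma 2 is of their form. Dette, Kroll and Volgushev (2026) treat rearrangements of estimates of a flat function. Chen and Gao (2025) obtain the minimax rate $n^{-\beta/(2\beta+1)}$ for integrals over an upper level set, assuming a nonvanishing gradient on its boundary. The rank correlation is an integral over the set $\{(s,t):y(s)>y(t)\}$, but their result does not give its rate. The function $y(s)-y(t)$ is additive, which permits faster rates, and its gradient vanishes at pairs of turning points, which can force slower ones.

The rate $(\log n/n)^{1/2}$, with a constant depending on smoothness, is known from Wicksell's problem. See Groeneboom and Jongbloed (1995), Golubev and Levit (1998), and Gili, Jongbloed and van der Vaart (2023). There an inverse square root singularity is built into the way the data are observed. Here the data are ordinary regression data, and the unknown curve creates the singularity. We know of no earlier minimax result or limit law for $\rho$.

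Section 2 defines four types of function and Section 3 defines the estimate. Section 4 contains the results, including a limit on adaptation and an expansion for the two-sample problem. Proofs are in the Appendix.

## 2 Definition of Echoes and Types

All functions are defined on $[0,1]$, and $|A|$ is the Lebesgue measure of $A$. The rank function of $z$ is
$$r^z(s)=|\{t:z(t)<z(s)\}|+\tfrac12|\{t:z(t)=z(s)\}|,$$
and $\rho(x,z)$ is the correlation of $r^x$ and $r^z$ under Lebesgue measure. If neither function has a level set of positive measure, both rank functions are uniformly distributed, so
$$\rho(x,z)=12\int r^x(s)\,r^z(s)\,ds-3. \tag{1}$$
We write $a=r^x$ and $\rho(z)=\rho(x,z)$.

Fix $\beta>2$ and let $k$ be the largest integer less than $\beta$. The Hölder norm is
$$\|z\|_\beta=\sum_{j=0}^k\|z^{(j)}\|_\infty+\sup_{s\ne t}\frac{|z^{(k)}(s)-z^{(k)}(t)|}{|s-t|^{\beta-k}}.$$
A *turning point* of $y$ is a zero $c$ of $y'$, and its *height* is $y(c)$. An *echo* of $c$ is a point $e\ne c$ with $y(e)=y(c)$. We make two assumptions.

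**A1.** $\|y\|_\beta<\infty$ and $y$ has at least one turning point. At each turning point $c$, $y''(c)\neq0$ and $y(c)\notin\{y(0),y(1)\}$.

**A2.** $x$ is continuous and consists of finitely many strictly monotone pieces. Its rank function $a$ is Lipschitz near each turning point $c$ of $y$, and $x(e)\ne x(c)$ for every echo $e$ of $c$.

Under A1 there are finitely many turning points, each a peak or a trough, and finitely many echoes. Call two peaks, or two troughs, *twins* if they have the same height. Then $y$ is of exactly one of the following types.

- **Type I.** No turning point has an echo.
- **Type II.** There are echoes, but no two turning points have the same height.
- **Type III.** Some peak has the same height as some trough, but there are no twins.
- **Type IV.** There are twins.

The derivative of $\rho$ at $z$ will be represented by
$$\psi_z(s)=12\sum_{t\ne s:\ z(t)=z(s)}\frac{a(s)-a(t)}{|z'(t)|}. \tag{2}$$
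Our results involve the constants
$$V=\int\psi_y^2,\qquad W=288\sum_{(c,e)}\frac{(a(e)-a(c))^2}{|y''(c)\,y'(e)|},\qquad \lambda(c,d)=\frac{24\,(a(c)-a(d))}{|y''(c)\,y''(d)|^{1/2}}.$$
Here $V$ is used for Type I. The constant $W$ is used for Type II, and its sum is over all turning points $c$ and their echoes $e$. In $\lambda(c,d)$, $c$ and $d$ are distinct turning points of equal height.

**Comments.**

1. A2 holds automatically if $x$ is continuous and strictly monotone. If $x$ itself satisfies A1, the Lipschitz condition holds whenever $x(c)$ is not a turning height of $x$.

2. Under A2, $a$ is a continuous, strictly increasing function of $x$. So $a$ is continuous and of bounded variation, $W>0$, and $\lambda(c,d)\neq0$. If $x$ is monotone, then $V>0$ as well.

3. By the intermediate value theorem, a turning point without an echo is the unique global maximum or minimum. So a function of Type I has at most two turning points. Types I and II persist under small $C^2$ perturbations, while Types III and IV require an exact tie.

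4. If $y'$ never vanishes, $\rho$ is constant near $y$. This is why A1 asks for a turning point.

**Example 1.** Let $x(t)=t$ and $y(t)=(t-p)^2$ with $0<p\le1/2$. This is of Type I, with $\psi_y(s)=12\,\mathrm{sign}(s-p)$ on $[0,2p]$ and zero elsewhere. Thus $V=288p$.

**Example 2.** Let $y(t)=\sin(10t-5)+\kappa t$. This is of Type IV for $\kappa=0$ and of Type II for $\kappa=1$. It is of Type III for $\kappa=-10\cos w\approx2.17$, where $w\approx4.49$ solves $\tan w=w$.

## 3 Estimation of ρ

We observe
$$Y_i=y(i/n)+\eta_i,\qquad i=1,\dots,n, \tag{3}$$
with the $\eta_i$'s independent $N(0,\sigma^2)$. Until Theorem 4, $x$ is known. Put
$$b=n^{-1/(2\beta+1)},\qquad \gamma=b^\beta=(nb)^{-1/2}=n^{-\beta/(2\beta+1)}.$$

We use a smoother of the kind introduced by Gasser and Müller (1979). Let $K$ and $K_+$ be infinitely differentiable kernels supported in $[-1,1]$ and $[0,1]$. Each has integral one and vanishing moments of orders $1,\dots,k+1$. Let $\chi$ be a smooth nonincreasing function, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. With $\chi_0=\chi(s/b)$ and $\chi_1=\chi((1-s)/b)$, define
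$$bK_b(s,t)=(1-\chi_0-\chi_1)K\Big(\frac{t-s}b\Big)+\chi_0K_+\Big(\frac{t-s}b\Big)+\chi_1K_+\Big(\frac{s-t}b\Big).$$
Our estimates are
$$\hat y(s)=\sum_{i=1}^nY_i\int_{(i-1)/n}^{i/n}K_b(s,t)\,dt,\qquad \hat\rho=\rho(x,\hat y),$$
with $\hat\rho=0$ if $\hat y$ is constant.

The bandwidth has the usual order for estimating $y$ itself. We avoid undersmoothing by requiring one extra vanishing moment. For this idea in the estimation of smooth functionals, see Bickel and Ritov (2003) and Newey, Hsieh and Robins (2004).

The accuracy of an arbitrary estimate $\tilde\rho$ near $y$ is measured by
$$R_n(\tilde\rho;\beta,\delta)=\sup_{\|z-y\|_\beta\le\delta}E_z\big(\tilde\rho-\rho(z)\big)^2,$$
where $E_z$ refers to (3) with $z$ in place of $y$. The local minimax risk is $R_n^*(\beta,\delta)=\inf_{\tilde\rho}R_n(\tilde\rho;\beta,\delta)$. Throughout, $\delta>0$ is sufficiently small and does not depend on $n$.

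## 4 Asymptotic Results

Theorem 1 gives the minimax risk for each type, and Theorem 2 describes the distribution of $\hat\rho$.

**Theorem 1** *Suppose that A1 and A2 hold in model (3).*

*If $y$ is of Type I, then*
$$\liminf_{n\to\infty}nR_n^*(\beta,\delta)\ \ge\ \sigma^2V\ =\ \lim_{\delta\to0}\limsup_{n\to\infty}nR_n(\hat\rho;\beta,\delta).$$

*If $y$ is of Type II, then*
$$\liminf_{n\to\infty}\frac{n}{\log n}R_n^*(\beta,\delta)\ \ge\ \frac{\sigma^2W}{2\beta+1}\ =\ \lim_{\delta\to0}\limsup_{n\to\infty}\frac n{\log n}R_n(\hat\rho;\beta,\delta).$$

*If $y$ is of Type III, then $R_n^*(\beta,\delta)$ and $R_n(\hat\rho;\beta,\delta)$ are both of exact order $n^{-2\beta/(2\beta+1)}$.*

*If $y$ is of Type IV, then both are of exact order $n^{-2\beta/(2\beta+1)}(\log n)^2$.*

The minimax rate for estimating $y$ in the supremum norm is $(\log n/n)^{\beta/(2\beta+1)}$ (Stone, 1982). The Type IV rate $n^{-\beta/(2\beta+1)}\log n$ is slower.

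**Theorem 2** *Suppose that A1 and A2 hold in model (3). For Types I and II respectively,*
$$\sqrt n\,(\hat\rho-\rho(y))\to N(0,\sigma^2V),\qquad \sqrt{\frac n{\log n}}\,(\hat\rho-\rho(y))\to N\Big(0,\frac{\sigma^2W}{2\beta+1}\Big)$$
*in distribution. For Type III,*
$$\hat\rho-\rho(y)=\pi\sum\lambda(c,d)\,\big(\hat y(c)-\hat y(d)\big)_++o_P(\gamma),$$
*where the sum is over peaks $c$ and troughs $d$ of equal height. For Type IV,*
$$\hat\rho-\rho(y)=\frac{\beta-2}{2\beta+1}\,\log n\,\sum\lambda(c,d)\,\big(\hat y(c)-\hat y(d)\big)+o_P(\gamma\log n),$$
*where the sum is over unordered pairs of twins.*

For large $n$, the variables $(\hat y(c)-y(c))/\gamma$ at the different turning points are independent and normal, with variances tending to $\sigma^2\int K^2$. Their means are bounded, and tend to zero if $y$ has any Hölder smoothness greater than $\beta$. In that case the limit law is a centered normal for Type IV, but it is not normal for Type III.

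The following heuristic explains the four cases.

- Near an echo $e$, the denominator in (2) behaves like $|s-e|^{1/2}$. So $\psi_y$ just fails to be square integrable, and smoothing at scale $b$ leaves a variance proportional to $\log(1/b)/n$.
- If a peak is level with a trough, raising the peak by $\Delta$ reverses the order of the pairs $(s,t)$ in an ellipse whose area is proportional to $\Delta$. So $\rho$ depends on the values of $y$ at two individual points.
- For twins the ellipse is replaced by a region bounded by hyperbolas, whose area has an extra logarithmic factor.

In Example 1, with $\sigma=0.1$ and $n=100$, Theorem 2 suggests a standard error of $\sqrt{288p}/(100\sqrt{1000})$ for the mean of a thousand simulated values of $\hat\rho$. For $p=0.1,\dots,0.5$ this gives .0017, .0024, .0029, .0034 and .0038. Heckman and Zamar (1999, Table 2) report .001, .002, .003, .003 and .004, although they use a smoothing spline, which our theorems do not cover.

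The Type II constant depends on $\beta$. An estimate tuned to a smaller exponent $\beta'>2$ still has the right rate, by Theorem 1, but has a larger constant. The next theorem shows that attaining the best constant has a severe cost.

**Theorem 3** *Suppose that A1 and A2 hold in model (3), that $y$ is of Type II, and that an estimate $\tilde\rho$ satisfies*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\frac n{\log n}R_n(\tilde\rho;\beta,\delta)\le\frac{\sigma^2W}{2\beta+1}.$$
*Then $(n/\log n)\,R_n(\tilde\rho;\beta',\delta)\to\infty$ for every $\beta'\in(2,\beta)$ and every small $\delta$.*

The mechanism is related to those in Bickel (1983) and Brown and Low (1996).

Now suppose that $x$ is also unknown. We observe it as in (3), independently, and estimate it by $\hat x$.

**Theorem 4** *Suppose that A1 and A2 hold, and also hold with $x$ and $y$ interchanged. Then*
$$\rho(\hat x,\hat y)-\rho(x,y)=\big[\rho(\hat x,y)-\rho(x,y)\big]+\big[\rho(x,\hat y)-\rho(x,y)\big]+o_P(n^{-1/2}).$$

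The two bracketed terms are independent, and Theorem 2 applies to each.

## 5 Conclusions

Under A1 and A2, the precision with which a rank correlation can be estimated is decided by coincidences among the heights of the curve. The smoothed rank correlation attains the best rate in each case without being told the case. Equal peaks are the hardest case, and they arise naturally when a periodic curve is observed over several periods.

We have not treated degenerate turning points, smoothness $\beta\le2$, or the exact constants for Types III and IV. Nor do our results give the null distribution for testing that two curves have the same shape. When $\rho=1$, either $V=0$ or A2 fails, and a second order expansion is needed.

## 6 Appendix

We take $n$ large. Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $n$ or on the function $z$ near $y$. Let $\|f\|_{BV}$ be the supremum of $|f|$ plus the total variation of $f$.

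Lemma 1 concerns the smoother. Lemmas 2 and 3 expand $\rho$, Lemmas 4 and 5 study the linear term, and Lemma 6 deals with turning points of equal height.

For integrable $f$, let $\Pi f$ be the step function obtained by averaging $t\mapsto\int f(s)K_b(s,t)\,ds$ over each interval $((i-1)/n,i/n]$. Let $\epsilon_n=M\gamma\sqrt{\log n}$, with $M$ a large constant. Since $\beta>2$,
$$\epsilon_n/b^2\to0,\qquad \epsilon_n^{3/2}/b=o(\gamma),\qquad \epsilon_n^{3/2}\log(1/\epsilon_n)=o(n^{-1/2}).$$

**Lemma 1** *Let the regression function be $z$, with $\|z-y\|_\beta\le1$. Put $h=\hat y-z$ and $m=Eh$.*

1. *For $j=0,1,2$, the mean and standard deviation of $h^{(j)}(s)$ are $O(\gamma b^{-j})$, uniformly in $s$. The event $\Omega_n$ that*
$$\|h^{(j)}\|_\infty\le\epsilon_nb^{-j},\qquad j=0,1,2, \tag{4}$$
*has probability $1-O(n^{-2})$.*

2. *$|\int fm|\le Cb\gamma\|f\|_{BV}$.*

3. *$\int f\,(h-m)$ is centered normal with variance $\sigma^2\|\Pi f\|_2^2/n$. Moreover*
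$$|\Pi f(t)|\le\frac Cb\int_{|s-t|\le2b}|f(s)|\,ds,\qquad |\Pi f(t)-f(t)|\le C\sup_{|s-t|\le2b}|f(s)-f(t)|,$$
*the second bound holding for $t\in[4b,1-4b]$. For $f\in L^2$, $\|\Pi f\|_2\le C\|f\|_2$ and $\Pi f\to f$ in $L^2$.*

**Proof.** The kernel $K_b$ vanishes for $|s-t|>b$, satisfies $|\partial_s^jK_b|\le Cb^{-1-j}$, and reproduces polynomials of degree at most $k+1$. Replacing $z(i/n)$ by $z(t)$ in $E\hat y^{(j)}$ costs $O(b^{-j}/n)$, and $1/n\le b\gamma$. Taylor's theorem then bounds the mean. The variance is at most $\sigma^2n^{-1}\int(\partial_s^jK_b)^2dt\le C\gamma^2b^{-2j}$.

For (4), apply the normal tail bound on a grid of mesh $n^{-2}$. Between gridpoints use $|(h-m)^{(j+1)}|\le Cb^{-j-1}\max|\eta_i|$, noting that $\max|\eta_i|\le n$ with probability $1-O(n^{-2})$.

For 2, let $Z$ be a primitive of $z$. For $2b\le u\le1-2b$,
$$\int_{2b}^um=\Big[\int K(w)Z(s+bw)\,dw-Z(s)\Big]_{s=2b}^{s=u}+O(1/n)=O(b^{\beta+1}),$$
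because $Z$ has smoothness $\beta+1$ and $K$ has $k+1$ vanishing moments. The two boundary strips contribute $O(b\gamma)$. So $|\int_0^um|\le Cb\gamma$ for all $u$, and 2 follows on integrating by parts.

For 3, note that $\int f\,(h-m)=n^{-1}\sum\eta_i\,\Pi f(i/n)$. The first pointwise bound follows from the size and support of $K_b$, and it implies the $L^2$ bound. The second follows because $\Pi1=1$ on $[4b,1-4b]$. Convergence in $L^2$ holds for continuous $f$, and hence for all $f\in L^2$. ∎

Partition $[0,1]$ into finitely many intervals, called cells, of two kinds. On the closure of a *plain* cell, $y'\ne0$. On the closure of a *turning* cell, $y''\neq0$ and $a$ is Lipschitz, and the cell has a turning point in its interior.

Let $\mathcal U$ be a $C^2$ ball about $y$, so small that the following hold uniformly for $z\in\mathcal U$.

- $|z'|$ is bounded below on plain cells, and $|z''|$ on turning cells.
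- Each turning cell $J$ contains one turning point $c_J$ of $z$, bounded away from the ends of $J$.
- Turning heights that differ for $y$ remain bounded apart.

We take $\delta$ less than one and less than half the radius of $\mathcal U$. Then $\hat y\in\mathcal U$ on $\Omega_n$.

Put $\theta_J(v)=|v-z(c_J)|$ for a turning cell and $\theta_J(v)=1$ for a plain cell. For $t\in J$,
$$|z'(t)|\asymp\theta_J(z(t))^{1/2}, \tag{5}$$
and in a turning cell both sides are of order $|t-c_J|$. So the image under $z$ of Lebesgue measure on $J$ has density at most $C\theta_J^{-1/2}$.

For $z$ and $\tilde z=z+h$ in $\mathcal U$, define
$$G_J(s)=|\{t\in J:\tilde z(t)<\tilde z(s)\}|-|\{t\in J:z(t)<z(s)\}|,$$
$$\ell_J(s)=\sum_{t\in J:\ z(t)=z(s)}\frac{h(s)-h(t)}{|z'(t)|}.$$
For cells $I$ and $J$, let $a_{IJ}=a-a(c_J)$ if $I=J$ is a turning cell, and $a_{IJ}=a$ otherwise. Both $\{z(t)<z(s)\}$ and $\{\tilde z(t)<\tilde z(s)\}$ occupy half of $J\times J$, so $\int_JG_J=0$. Therefore, by (1),
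$$\rho(z+h)-\rho(z)=\sum_{I,J}D_{IJ},\qquad D_{IJ}=12\int_Ia_{IJ}G_J. \tag{6}$$

**Lemma 2** *Let $z,z+h\in\mathcal U$ and $\|h\|_\infty\le\epsilon$, with $\epsilon$ small. Write $\theta=\theta_J(z(s))$. Then*
$$|G_J(s)|\le C\epsilon(\theta+\epsilon)^{-1/2},\qquad|\ell_J(s)|\le C\epsilon\,\theta^{-1/2}. \tag{7}$$
*If $\theta>4\epsilon$, then*
$$|G_J(s)-\ell_J(s)|\le C\epsilon^{3/2}/\theta, \tag{8}$$
*except on a set of $s$ over which the integral of $|G_J|+|\ell_J|$ is $O(\epsilon^{3/2})$.*

**Proof.** The two sets defining $G_J(s)$ differ only within $B=\{t\in J:|z(t)-z(s)|\le2\epsilon\}$. So (7) follows from (5).

The excluded set consists of those $s$ for which $z(s)$ is within $4\epsilon$ of the value of $z$ at an end of $J$. It has measure $O(\epsilon^{1/2})$ by (5), and $\theta\asymp1$ on it. So (7) gives the stated bound on the integral.

For other $s$ with $\theta>4\epsilon$, the set $B$ consists of one interval about each root $t_0\in J$ of $z(t)=z(s)$. Each interval is mapped monotonically onto $[z(s)-2\epsilon,z(s)+2\epsilon]$. On it $|z'|\asymp\theta^{1/2}$, so its length is $O(\epsilon\theta^{-1/2})$. Since $h''$ is bounded, Taylor's theorem with step $\epsilon^{1/2}$ gives $\|h'\|_\infty\le C\epsilon^{1/2}$. Thus, on the interval,
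$$\tilde z(t)-\tilde z(s)=z'(t_0)(t-t_0)+h(t_0)-h(s)+O(\epsilon^{3/2}\theta^{-1/2}).$$
The left side is nonpositive at the end where $z$ is smallest and nonnegative at the other end, so it has a zero. By the display, all its zeros are within $C\epsilon^{3/2}/\theta$ of $t_0+(h(s)-h(t_0))/z'(t_0)$. The interval therefore contributes $(h(s)-h(t_0))/|z'(t_0)|+O(\epsilon^{3/2}/\theta)$ to $G_J(s)$. ∎

Call $(I,J)$ *tied* if $I$ and $J$ are distinct turning cells in which $y$ has the same turning height. Otherwise call it *ordinary*. Let $\psi_z^\circ$ be the part of (2) for which the cells of $s$ and $t$ form an ordinary pair. For Types I and II, all pairs are ordinary and $\psi_z^\circ=\psi_z$.

**Lemma 3** *Under the conditions of Lemma 2, $\psi_z^\circ$ is integrable and*
$$\sum_{\text{ordinary}}D_{IJ}=\int\psi_z^\circ h+O\big(\epsilon^{3/2}\log(1/\epsilon)\big).$$

**Proof.** If $J$ is plain, then $\int_I|G_J-\ell_J|=O(\epsilon^{3/2})$ by Lemma 2.

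Suppose that $J$ is a turning cell and $(I,J)$ is ordinary. The image under $z$ of the measure $|a_{IJ}(s)|\,ds$ on $I$ has bounded density in a fixed neighbourhood of $z(c_J)$. This is clear if $I$ is plain or has a different turning height. If $I=J$, it follows from (5) and $|a_{JJ}(s)|\le C|s-c_J|$. So (7) and (8) give
$$\int_I|a_{IJ}|\,|G_J-\ell_J|\le C\epsilon^{3/2}+C\int_0^{4\epsilon}\frac{\epsilon\,d\theta}{\theta^{1/2}}+C\int_{4\epsilon}^1\frac{\epsilon^{3/2}\,d\theta}{\theta}\le C\epsilon^{3/2}\log(1/\epsilon).$$

The change of variable $v=z(s)$ gives
$$\int_Ia_{IJ}\ell_J=\int\sum_{\substack{s\in I,\ t\in J\\ z(s)=z(t)=v}}\frac{a_{IJ}(s)\,(h(s)-h(t))}{|z'(s)z'(t)|}\,dv. \tag{9}$$
By the same density bound, the $h(s)$ and $h(t)$ parts converge absolutely for every bounded $h$. Sum over ordinary pairs and interchange $s$ and $t$ in the $h(t)$ parts. Since $a_{IJ}(s)-a_{JI}(t)=a(s)-a(t)$, the sum is $\int\psi_z^\circ h/12$. ∎

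To study $\psi_z$, split each turning cell at its turning point, so that $z$ is monotone on every resulting piece. For distinct pieces $P$ and $Q$, let $\tau(s)$ be the point of $Q$ with $z(\tau(s))=z(s)$. The map $\tau$ is defined and monotone on a subinterval of $P$. Almost everywhere, $\psi_z$ is the sum of the boundedly many *terms*
$$12\,\frac{a-a\circ\tau}{|z'\circ\tau|},$$
each taken to be zero off its subinterval. The numerators have bounded $BV$ norm. On $Q$, the function $1/|z'|$ is either monotone or uniformly Lipschitz. Hence, for $0<\kappa\le1$,
$$\text{on an interval where }|z'\circ\tau|\ge\kappa,\text{ a term has }BV\text{ norm at most }C/\kappa. \tag{10}$$

For Type II, each echo $e$ belongs to a single turning point $c$, lies in $(0,1)$, and has $y'(e)\ne0$. After shrinking $\mathcal U$, every $z\in\mathcal U$ has a corresponding turning point $c_z$ and echo $e_z$, and no other echoes. Let $q_{e,z}(s)=|s-e_z|^{-1/2}$ on the side of $e_z$ where $z$ initially takes values that it also takes near $c_z$. Let $q_{e,z}=0$ on the other side. Put
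$$A_e=\frac{24\,(a(e)-a(c))}{|2y''(c)y'(e)|^{1/2}},\qquad\text{so that}\qquad\sum_eA_e^2=W.$$

**Lemma 4** *Let $N$ be the set of points within $b$ of a turning point or echo of $z$. The following hold for $\mathcal U$ small enough.*

1. *For Type I, $\psi_z$ is uniformly bounded, $\|\psi_z1_{N^c}\|_{BV}\le C\log(1/b)$, and $\psi_z\to\psi_y$ in $L^2$ as $z\to y$ in $C^2$.*

2. *For Type II, $\int_N|\psi_z|\le Cb^{1/2}$ and $\|\psi_z1_{N^c}\|_{BV}\le Cb^{-1/2}$. For each $\alpha>0$ there is a constant $C_\alpha$ such that, for all $z$ close enough to $y$ in $C^2$,*
$$\Big|\psi_z(s)-\sum_eA_eq_{e,z}(s)\Big|\le\alpha\sum_e|s-e_z|^{-1/2}+C_\alpha\quad\text{a.e.} \tag{11}$$

**Proof.** First suppose that $P$ and $Q$ are the two halves of one turning cell $J$. By (5), $|\tau(s)-c_J|\asymp|s-c_J|$ and $|\tau'|\le C$. The numerator of the term is Lipschitz and $O(|s-c_J|)$. The denominator is Lipschitz and of exact order $|s-c_J|$. So the term is bounded, its derivative is $O(1/|s-c_J|)$, and its variation off $N$ is $O(\log(1/b))$.

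For every other term, (5) shows that $|z'\circ\tau|$ is bounded below for Type I. For Type II it is at least $C^{-1}\min_e|s-e_z|^{1/2}$. With (10), this proves the bounds on size and variation.

Unless $y(s)$ is a turning height or an end value, the roots in (2) depend continuously on $z$ at $y$. So for Type I, $\psi_z\to\psi_y$ in $L^2$ by bounded convergence.

For (11), let $s$ be near $e_z$. There are two roots $t$ near $c_z$ when $q_{e,z}(s)>0$, and none when $s$ is on the other side. Apply Cauchy's mean value theorem to $z'^2$ and $z$ between $c_z$ and $t$, and then the ordinary mean value theorem between $e_z$ and $s$. This gives
$$z'(t)^2=2|z''(t^*)|\,|z(t)-z(c_z)|=2|z''(t^*)z'(s^*)|\,|s-e_z|$$
for intermediate points $t^*$ and $s^*$. By continuity, the two roots together contribute $(A_e+o(1))q_{e,z}(s)$ as $s\to e$ and $z\to y$. The other terms are bounded near $e$, and all terms are bounded away from the echoes. ∎

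**Lemma 5** *Let $h=\hat y-z$ as in Lemma 1. The normal variable $\int\psi_zh$ has mean $o(n^{-1/2})$ for Type I and $O(n^{-1/2})$ for Type II, uniformly in $\|z-y\|_\beta\le\delta$. Multiply its variance by $n$ for Type I and by $n/\log n$ for Type II. The result converges to $\sigma^2V$, respectively $\sigma^2W/(2\beta+1)$, uniformly in $\|z-y\|_\beta\le\delta$, as $n\to\infty$ and then $\delta\to0$.*

**Proof.** By Lemma 1, the absolute value of the mean is at most
$$C\gamma\int_N|\psi_z|+Cb\gamma\|\psi_z1_{N^c}\|_{BV}.$$
By Lemma 4, this is $O(\gamma b\log(1/b))$ for Type I and $O(\gamma b^{1/2})$ for Type II. Now use $\gamma b^{1/2}=n^{-1/2}$.

The variance is $\sigma^2\|\Pi\psi_z\|_2^2/n$. For Type I,
$$\|\Pi\psi_z-\psi_y\|_2\le C\|\psi_z-\psi_y\|_2+\|\Pi\psi_y-\psi_y\|_2,$$
and both terms tend to zero.

For Type II, Lemma 1 shows that any $f$ with $|f(s)|\le|s-e_z|^{-1/2}$ satisfies $|\Pi f(t)|\le C(|t-e_z|+b)^{-1/2}$. So $\|\Pi f\|_2^2\le C\log(1/b)$. It also shows that $|\Pi q_{e,z}-q_{e,z}|\le Cb|t-e_z|^{-3/2}$ at points $t$ at least $4b$ from $e_z$, $0$ and $1$. Therefore $\Pi q_{e,z}$ differs from $q_{e,z}1\{|t-e_z|\ge b\}$ by $O(1)$ in $L^2$. The latter function has squared norm $\log(1/b)+O(1)$, and $\int q_{e,z}q_{e',z}=O(1)$ for $e\neq e'$. By (11),
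$$\|\Pi\psi_z\|_2=\big(W^{1/2}+O(\alpha)\big)\sqrt{\log(1/b)}+O(1+C_\alpha).$$
Since $\alpha$ is arbitrary and $\log(1/b)=\log n/(2\beta+1)$, the lemma follows. ∎

**Lemma 6** *Let $z=y$ and let $(I,J)$ be tied, with turning points $c\in I$ and $d\in J$. Put $\Delta=h(c)-h(d)$. The following hold uniformly over $h$ satisfying (4).*

1. *If $c$ is a peak and $d$ is a trough, then*
$$D_{IJ}+D_{JI}=(\pi\lambda(c,d)+o(1))\,\Delta_++o(\gamma).$$

2. *If $c$ and $d$ are twins, then*
$$D_{IJ}+D_{JI}=(\lambda(c,d)+o(1))\,\Delta\,\frac{\beta-2}{2\beta+1}\log n+\int f_nh+O(\epsilon_n).$$
*Here $f_n$ does not depend on $h$, $\|f_n\|_{BV}\le C/b$, and $\|f_n\|_2^2\le C/b$.*

**Proof of 1.** Since $y(t)\ge y(s)$ on $I\times J$,
$$D_{IJ}+D_{JI}=12\iint_S(a(s)-a(t))\,ds\,dt,$$
where
$$S=\{(s,t)\in I\times J:\ [y(c)-y(s)]+[y(t)-y(d)]<h(s)-h(t)\}.$$
The set $S$ lies within $C\epsilon_n^{1/2}$ of $(c,d)$. In that neighbourhood, $h(s)-h(t)=\Delta+O(\epsilon_n^{3/2}/b)=\Delta+o(\gamma)$. The left side of the inequality defining $S$ is
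$$(1+o(1))\big[|y''(c)|(s-c)^2+|y''(d)|(t-d)^2\big]/2.$$
Comparing $S$ with inner and outer ellipses, its area is $(2\pi+o(1))\Delta_+|y''(c)y''(d)|^{-1/2}+o(\gamma)$. Finally, $a$ is continuous.

**Proof of 2.** Here $\theta_I=\theta_J=\theta$. By (5) and (7), the levels with $\theta\le4\epsilon_n$ contribute $O(\epsilon_n)$. By (8), replacing $G$ by $\ell$ at the other levels costs at most $C\epsilon_n^{3/2}+C\int_{4\epsilon_n}^\infty\epsilon_n^{3/2}\theta^{-3/2}d\theta=O(\epsilon_n)$. So, as in (9),
$$D_{IJ}+D_{JI}=12\int_{\theta(v)>4\epsilon_n}\ \sum_{\substack{s\in I,\ t\in J\\ y(s)=y(t)=v}}\frac{(a(s)-a(t))(h(s)-h(t))}{|y'(s)y'(t)|}\,dv+O(\epsilon_n).$$

At levels with $4\epsilon_n<\theta<b^2$, on the side of $y(c)$ attained in these cells, there are four pairs $(s,t)$. For each pair,
$$|y'(s)y'(t)|=(2+o(1))\,\theta\,|y''(c)y''(d)|^{1/2},\qquad h(s)-h(t)=\Delta+O(\epsilon_n\theta^{1/2}/b).$$
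These levels contribute $(\lambda(c,d)+o(1))\Delta\log(b^2/(4\epsilon_n))+O(\epsilon_n)$. The logarithm is asymptotic to $(\beta-2)\log(1/b)$.

The levels with $\theta\ge b^2$ contribute $\int f_nh$. Here $f_n$ is the sum of the terms of $\psi_y$ linking $I$ and $J$, restricted to $\theta(y(s))\ge b^2$. By (5), $f_n$ vanishes within $b/C$ of $c$ and $d$, and $|f_n(s)|\le C/\mathrm{dist}(s,\{c,d\})$. This gives the $L^2$ bound, and (10) gives the $BV$ bound. ∎

**Proof of Theorem 2.** For Types I and II, (6) and Lemma 3 show that, on $\Omega_n$,
$$\hat\rho-\rho(z)=\int\psi_zh+o(n^{-1/2}) \tag{12}$$
uniformly in $\|z-y\|_\beta\le\delta$. Take $z=y$ and apply Lemma 5.

For Types III and IV, note that $\int fh=o_P(\gamma)$ for every fixed integrable $f$. Indeed, by Lemma 1, $E|\int fh|\le C\gamma\|f\|_1$, while $\int fh=O_P(n^{-1/2})$ for the dense class of smooth $f$. So by Lemma 3 the ordinary pairs contribute $o_P(\gamma)$.

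In Lemma 6, $\Delta=\hat y(c)-\hat y(d)=O_P(\gamma)$. By Lemma 1, $\int f_nh$ has mean $O(\gamma)$ and variance $O(1/(nb))=O(\gamma^2)$. Since $\epsilon_n=o(\gamma\log n)$, both expansions follow from Lemma 6. ∎

**Proof of Theorem 1, upper bounds.** The complement of $\Omega_n$ adds only $O(n^{-2})$ to the risk. For Types I and II, the bounds follow from (12) and Lemma 5.

For Types III and IV, on $\Omega_n$,
$$|D_{IJ}|\le12\int_I\int_J|a_{IJ}(s)|\,1\{|z(s)-z(t)|\le|h(s)-h(t)|\}\,dt\,ds.$$
The variable $h(s)-h(t)$ is normal with mean and standard deviation $O(\gamma)$. So $P\{|h(s)-h(t)|\ge u\}\le Ce^{-2u/\gamma}$. By Minkowski's integral inequality,
$$\big(E\,D_{IJ}^21_{\Omega_n}\big)^{1/2}\le C\int e^{-|u|/\gamma}p_{IJ}(u)\,du, \tag{13}$$
where $p_{IJ}$ is the density of $z(s)-z(t)$ under the measure $|a_{IJ}(s)|\,ds\,dt$ on $I\times J$. This density is a convolution. If either cell is plain, or if $I=J$, one of its two factors is bounded, so $p_{IJ}$ is bounded.

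For distinct turning cells, (5) gives
$$p_{IJ}(u)\le C\int_{v\in z(J),\ v+u\in z(I)}|v+u-z(c_I)|^{-1/2}\,|v-z(c_J)|^{-1/2}\,dv.$$
For a peak and a trough, $v$ is confined between the two singularities, and the integral is at most $\pi$. For two peaks or two troughs, it is at most $C(1+|\log|u-u_0||)$, where $u_0=z(c_I)-z(c_J)$. Unless these cells contain twins of $y$, $u_0$ is bounded away from zero.

So (13) is $O(\gamma\log n)$ for cells containing twins and $O(\gamma)$ for all other pairs, uniformly in $z$. Summing over pairs gives the two upper bounds.

**Proof of Theorem 1, lower bounds for Types I and II.** Given a function $g$, put $L^2=\sum g(i/n)^2$ and $z_\xi=y+\xi\sigma g/L$ for $|\xi|\le A$. In this submodel,
$$Z=\frac1{\sigma L}\sum(Y_i-y(i/n))\,g(i/n)$$
is sufficient and $N(\xi,1)$. The van Trees inequality (Gill and Levit, 1995) says that the Bayes risk for $\xi$ is at least the reciprocal of one plus the Fisher information of the prior. With prior density $A^{-1}\cos^2(\pi\xi/(2A))$, the bound is $(1+\pi^2/A^2)^{-1}$.

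We will choose $g$ so that $\|g\|_\beta/L\to0$ and $\|g\|_\infty/L=O(n^{-2/5})$. Then $z_\xi$ eventually lies in every $\delta$-ball, and Lemma 3 gives
$$\rho(z_\xi)-\rho(y)=\xi s_n+o(n^{-1/2}),\qquad s_n=\frac\sigma L\int\psi_yg. \tag{14}$$
Provided $\sqrt n\,|s_n|$ is bounded below, letting $A\to\infty$ gives $\liminf R_n^*/s_n^2\ge1$.

For Type I with $V>0$, take $g$ smooth and fixed. Then $ns_n^2\to\sigma^2(\int\psi_yg)^2/\int g^2$, which can be made arbitrarily close to $\sigma^2V$. If $V=0$, there is nothing to prove.

For Type II, fix $w_0$ less than half the smallest distance between any two of the echoes and endpoints. For $4u\le w\le w_0$, define
$$g_{u,w}(s)=\sum_eA_e\,q_{e,y}(s)\Big[\chi\Big(\frac{2|s-e|}w\Big)-\chi\Big(\frac{|s-e|}u\Big)\Big].$$
The bracket vanishes unless $u<|s-e|<w$, and equals one for $2u\le|s-e|\le w/2$. Direct differentiation gives
$$\|g_{u,w}\|_\infty\le Cu^{-1/2},\qquad\|g_{u,w}\|_\beta\le Cu^{-\beta-1/2},\qquad\|g_{u,w}^2\|_{BV}\le C/u.$$
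The last bound shows that $L^2/n=\int g_{u,w}^2+O(1/(nu))$. So by (11), when $w/u\to\infty$ and $nu\to\infty$,
$$L^2/n\ \sim\ \int\psi_y\,g_{u,w}\ \sim\ W\log(w/u). \tag{15}$$
Take $g=g_{b,w_0}$. Since $b^{-\beta-1/2}=\sqrt n$, we have $\|g\|_\beta/L=O((\log n)^{-1/2})$ and $\|g\|_\infty/L=O(\gamma)$. Finally, $s_n^2\sim\sigma^2W\log(1/b)/n$, as required.

**Proof of Theorem 1, lower bounds for Types III and IV.** Let $\phi$ be smooth and supported in $[-1,1]$, with $\phi(0)=1$. Put $h(s)=\kappa\gamma\,\phi((s-c)/b)$. For Type III, let $c$ be a peak that is level with a trough $d$. For Type IV, take a maximal set of mutual twins, and let $c$ be its member with the largest value of $a$.

For a small fixed $\kappa>0$, we have $\|h\|_\beta\le\delta$, and (4) holds. The Kullback–Leibler divergence between the models with regression functions $y$ and $y+h$ is $\sum h(i/n)^2/(2\sigma^2)=O(nb\gamma^2)=O(1)$.

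Since $\psi_y^\circ$ is integrable, $\int\psi_y^\circ h=o(\gamma)$. Since $|f_n|\le C/b$, $\int f_nh=O(\gamma)$. So, by Lemmas 3 and 6, $\rho(y+h)-\rho(y)$ is asymptotic to
$$\pi\lambda(c,d)\,\kappa\gamma\qquad\text{or}\qquad\frac{\beta-2}{2\beta+1}\,\kappa\gamma\log n\sum_{d\text{ a twin of }c}\lambda(c,d)$$
for Type III or Type IV respectively. The first coefficient is nonzero by A2. The second is positive by A2 and the choice of $c$.

When two hypotheses have bounded divergence, the minimax squared error is at least a constant times the squared difference between their parameter values (Tsybakov, 2009, Chapter 2). This completes the proof of Theorem 1. ∎

**Proof of Theorem 3.** Put $b'=n^{-1/(2\beta'+1)}$, $g_1=g_{b,w_0}$ and $g_2=g_{b',b}$, so that $g_1g_2=0$. With $L_1$ and $L_2$ defined as before, consider
$$z_\xi=y+\sigma\xi_1g_1/L_1+\sigma\xi_2g_2/L_2,\qquad\xi\in\mathbb R^2.$$
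The corresponding statistics $Z_1$ and $Z_2$ are jointly sufficient and independent, with $Z_j\sim N(\xi_j,1)$.

For each fixed $\xi$, $\|z_\xi-y\|_{\beta'}\to0$. If $\xi_2=0$, then also $\|z_\xi-y\|_\beta\to0$. Let $s_n^2=\sigma^2W\log(1/b)/n$. By Lemma 3 and (15),
$$\frac{\rho(z_\xi)-\rho(y)}{s_n}\to\xi_1+\nu\xi_2,\qquad\nu^2=\frac{\log(b/b')}{\log(1/b)}=\frac{2\beta+1}{2\beta'+1}-1>0.$$

Suppose the conclusion fails, so that $R_n(\tilde\rho;\beta',\delta)\le Bs_n^2$ along a subsequence, for some $B$ and $\delta$. Let $U_n$ be the conditional expectation of $(\tilde\rho-\rho(y))/s_n$ given $(Z_1,Z_2)$. By Jensen's inequality, the $U_n$ are bounded in $L^2$ of the standard bivariate normal law. So a further subsequence converges weakly to some $U$.

For each $\xi$, the map $U\mapsto E_\xi(U-\xi_1-\nu\xi_2)^2$ is convex, and it is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. Using Jensen's inequality again, and the hypothesis of the theorem,
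$$E_\xi(U-\xi_1-\nu\xi_2)^2\le B\quad\text{for all }\xi,\qquad E_{(\xi_1,0)}(U-\xi_1)^2\le1\quad\text{for all }\xi_1.$$

A $N(\xi_1,1)$ observation is an admissible estimate of $\xi_1$ under squared error (Hodges and Lehmann, 1951). If $U$ differed from $Z_1$ with positive probability, then $(U+Z_1)/2$ would have risk less than one at every $(\xi_1,0)$, by strict convexity. Averaging it over $Z_2$ would then contradict admissibility.

So $U=Z_1$ almost everywhere. The first inequality becomes $1+\nu^2\xi_2^2\le B$ for all $\xi_2$, which is impossible. ∎

**Proof of Theorem 4.** With probability tending to one, both estimation errors satisfy (4). By (1), the remainder in the theorem is then
$$12\int(r^{\hat x}-r^x)(r^{\hat y}-r^y).$$
Now $r^{\hat y}-r^y=\sum_JG_J$, and similarly for $x$. By (7), $\|r^{\hat x}-r^x\|_\infty\le C\epsilon_n^{1/2}$. By (5) and (7),
$$\int|r^{\hat y}-r^y|\le C\epsilon_n\sum_{I,J}\int_{y(I)}\theta_I^{-1/2}(\theta_J+\epsilon_n)^{-1/2}\,dv\le C\epsilon_n\log(1/\epsilon_n).$$
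The product of these two bounds is $o(n^{-1/2})$. ∎
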